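\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\d{\mathrm{d}}
\def\G{\mathcal{G}}
\def\F{\mathcal{F}}
\def\T{\mathcal{T}}
\def\Z{\mathsf{Z}}
\def\one{\mathbf{1}}
\def\tr{\operatorname{tr}}
\def\Var{\operatorname{Var}}

\title{A stochastic Alexandrov theorem and a mixed relaxed singular maximum principle for Borel data on the nondegenerate set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We prove that a Borel function which turns an It\^o process into a semimartingale is approximately twice differentiable along that process, at almost every time when the diffusion matrix is nonsingular. Neither uniform ellipticity nor a Markov property is assumed. The function may depend on the past of a Brownian motion, provided nonsingularity holds conditionally on that motion. We deduce a global maximum principle for optimal mixed relaxed-singular controls in the weak formulation, with controlled diffusion and state constraints. The random coefficients and costs need only be Borel and integrable along the control, and the singular cost nonnegative. The principle holds almost everywhere on the set where the optimal state is conditionally nondegenerate. Its adjoint processes are all determined by one scalar process, the conditional remaining cost. We apply it to investment and consumption with transaction costs and Borel utilities.
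\end{abstract}

\section{Introduction}

This paper asks how much regularity the stochastic maximum principle needs. We show that, for an optimal relaxed control and at the times when its state is nondegenerate, measurability and integrability suffice.

\medskip\noindent The question arises in the investment problem of Andersson \cite{andersson}. An investor rebalances a liquid account continuously, consumes from it, and pays proportional costs to transfer money between the account and a stock. The market coefficients are random, the portfolio acts on the volatility, and the transfers are a singular control. The maximum principle in \cite{andersson} assumes differentiable costs, and Remark 2.1 there suggests an extension to Lipschitz costs. Yet the probability of reaching a target is a discontinuous criterion, and a wealth floor is a cost with infinite values. For such problems the usual adjoint equations cannot be written down.

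\medskip\noindent We therefore consider the system and cost
\begin{align*}
\d X_t&=b(Z_t,u_t)\,\d t+\sigma(Z_t,u_t)\,\d B_t+\tilde\sigma(Z_t,u_t)\,\d W_t+G_t\,\d\xi_t,\\
J&=\E\Big(\int_0^Tf(Z_t,u_t)\,\d t+\int_{[0,T]}k_t\cdot\d\xi_t+g(Z_T)\Big),
\end{align*}
and their relaxation. Here $Z_t=(t,B_{\cdot\wedge t},X_t)$, so $B$ drives the random coefficients, while $W$ is the remaining noise. All data are merely Borel.

\medskip\noindent There are two main results. Theorem \ref{alex} does not involve control. Let $X$ be an It\^o process plus an adapted process of finite variation, and let $N_t=\phi(Z_t)$ be a semimartingale, with $\phi$ Borel. Let $E$ be the set of $(t,\omega)$ at which the part of the diffusion matrix of $X$ not due to $B$ is nonsingular. Then $\phi$ has an approximate gradient $p$ and an approximate Hessian $P$ in $x$, almost everywhere on $E$. Moreover, for suitable processes $\zeta$ and $H$, increments over time $h$ satisfy
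\begin{equation}\label{intro}
\begin{aligned}
\Delta_hN&=p\cdot\Delta_hX+\zeta\cdot\Delta_hB+o(\sqrt h),\\
\Delta_hp&=P\Delta_hX+H\Delta_hB+o(\sqrt h)
\end{aligned}
\end{equation}
in measure on $E$. The set $E$ may be nowhere dense in time, and $X$ may degenerate arbitrarily outside it.

\medskip\noindent Theorem \ref{mp} is the maximum principle. It applies to an optimal relaxed control with integrable coefficients and costs, when $k\ge0$. The conditional remaining cost $N$ then satisfies \eqref{intro}. Almost everywhere on $E$, the control is carried by the minimizers of
\[
u\mapsto b\cdot p+\tfrac12(\sigma\sigma^\top+\tilde\sigma\tilde\sigma^\top):P+\sigma:H+f,
\]
and $k+G^\top p\ge0$. No constraint qualification is required, and the multiplier of the cost equals one.

\medskip\noindent Three restrictions should be kept in mind. First, nothing is asserted outside $E$, where the conclusion can fail (Remark \ref{fail}). In particular, the theorem does not contain the known principles for smooth degenerate systems, including that of \cite{andersson}. Second, optimality is understood among relaxed controls in the weak formulation. Third, $p$ is defined only for almost every time, so complementary slackness is obtained only for the absolutely continuous part of $\xi$.

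\medskip\noindent For controlled diffusion and a general action space, Peng \cite{peng} proved a maximum principle with two derivatives of the data and two adjoint equations. Singular controls are treated in \cite{ch,bm,bdm}, also with differentiable data. Lipschitz coefficients are allowed in \cite{kbdm}, and the martingale method of Davis and Varaiya \cite{dv} allows measurable drift and costs. In both, the diffusion coefficient is uncontrolled. Our use of $N$ follows \cite{dv}; the difficulty is to extract second order information from it. For deterministic, locally uniformly elliptic coefficients, optimality conditions can also be obtained from Sobolev solutions of the Bellman equation, see \cite{krylov} and, for measurable data, \cite{defeo}. Viscosity solutions for random coefficients that are locally Lipschitz in the state are studied in \cite{qiu}.

\medskip\noindent As for the first theorem, semimartingale functions of a Markov process were described in \cite{cjps}. For linear Brownian motion they are the differences of convex functions, to which Alexandrov's theorem applies. Second derivatives of solutions of uniformly elliptic equations with measurable coefficients were studied by Nadirashvili \cite{nad} and Lin \cite{lin}. Our proof uses touching by paraboloids near a constant coefficient operator, in the spirit of Savin \cite{savin}, and the Lewy--Stampacchia bound for an obstacle problem. The second line of \eqref{intro} is a version in measure of Gubinelli's derivative \cite{gub}. The passage to control uses linear programming duality \cite{fv,ks} and the superposition principle \cite{trevisan}.

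\medskip\noindent Section \ref{formulation} sets up the control problem. Section \ref{secalex} proves the differentiability theorem, and Section \ref{secmp} the maximum principle. Section \ref{example} returns to the investor.

\section{Formulation of the problem}\label{formulation}

Fix $T>0$, integers $n\ge1$ and $d,d',l\ge0$, a point $x_0\in\R^n$ and a Polish action space $U$. Let $\Z$ be the set of $z=(t,w,x)$ with $t\in[0,T]$, $x\in\R^n$, and $w\in C([0,T];\R^d)$ starting at $0$ and constant on $[t,T]$. It is Polish for the distance $|t-t'|+\|w-w'\|_\infty+|x-x'|$. Put $z_0=(0,0,x_0)$. The assumptions are as follows.
\begin{itemize}
\item[(A.1)] The functions $b,\sigma,\tilde\sigma$ on $\Z\times U$, with values in $\R^n$, $\R^{n\times d}$, $\R^{n\times d'}$, are Borel. So are $f:\Z\times U\to(-\infty,\infty]$ and $g:\Z\to(-\infty,\infty]$.
\item[(A.2)] For $1\le i\le l$, the direction $G^i\in\R^n$ and the cost $k^i\in[0,\infty)$ are Borel functions of $(t,w)$.
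\end{itemize}
Infinite values of $f$ impose constraints on the state and action at almost every time. Infinite values of $g$ impose terminal constraints.

\medskip\noindent For $\mu\in\mathcal P(U)$ we write $\varphi(z,\mu)=\int\varphi(z,u)\mu(\d u)$. Set
\[
a=\sigma\sigma^\top+\tilde\sigma\tilde\sigma^\top,\qquad Q(z,\mu)=a(z,\mu)-\sigma(z,\mu)\sigma(z,\mu)^\top\ge0.
\]

\begin{definition}\label{def}
A relaxed control is a system $(\Omega,\G_t,\P,B,W,\mu,\xi,X)$ with the following properties, where $Z_t=(t,B_{\cdot\wedge t},X_t)$.
\begin{itemize}
\item[(i)] The filtration satisfies the usual conditions and $(B,W)$ is a $\G_t$-Brownian motion. The dimension of $B$ is $d$, and that of $W$ is finite.
\item[(ii)] $\mu$ is progressive with values in $\mathcal P(U)$. Each $\xi^i$ is adapted, c\`adl\`ag and nondecreasing, with $\xi^i_{0-}=0$.
\item[(iii)] For a progressive $\eta$ with $\eta_t\eta_t^\top=Q(Z_t,\mu_t)$,
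\[
X_t=x_0+\int_0^tb(Z_s,\mu_s)\d s+\int_0^t\sigma(Z_s,\mu_s)\d B_s+\int_0^t\eta_s\d W_s+\sum_i\int_{[0,t]}G^i_s\d\xi^i_s .
\]
\item[(iv)] The following variable is integrable:
\[
\int_0^T(|b|+|a|+|f|)(Z_t,\mu_t)\d t+\sum_i\int_{[0,T]}(1+|G^i_t|+k^i_t)\d\xi^i_t+|g(Z_T)|.
\]
\end{itemize}
\end{definition}

\noindent A relaxed control is optimal if it minimizes
\[
J=\E\Big(\int_0^Tf(Z_t,\mu_t)\d t+\int_{[0,T]}k_t\cdot\d\xi_t+g(Z_T)\Big)
\]
among all relaxed controls. It is strict if $\mu_t=\delta_{u_t}$, in which case $Q=\tilde\sigma\tilde\sigma^\top$.

\begin{remark}
This is the relaxation that averages the generator \cite{enj}; for the form (iii), see \cite{kotlov}. Existence of optimal controls under compactness and continuity assumptions is studied in \cite{enj,hs}. An optimal strict control is covered by our results whenever the strict and relaxed values agree. The measure-valued controls of \cite{andersson}, which average the diffusion coefficient, are strict controls in our sense with action space $\mathcal P(U)$.
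\end{remark}

\noindent We write $\Delta_hY_t=Y_{t+h}-Y_t$. On $[0,T]\times\Omega$, ``a.e.'' and ``in measure'' refer to $\d t\otimes\P$. A family is $o(\sqrt h)$ on a set if its quotient by $\sqrt h$ tends to zero in measure on that set as $h\downarrow0$. Likewise, $O(\cdot)$ means asymptotic boundedness in measure. The symbol $D$ is the spatial gradient, $\Var$ is total variation, $M:M'=\tr(M^\top M')$, and $\B_R$ is the open ball of radius $R$ about $0$.

\section{A stochastic Alexandrov theorem}\label{secalex}

There is no control in this section. On a basis as in Definition \ref{def}(i), let
\begin{equation}\label{X}
X_t=X_0+A_t+\int_0^t\sigma_s\d B_s+\int_0^t\eta_s\d W_s,
\end{equation}
where $X_0$ is $\G_0$-measurable, $A$ is adapted, c\`adl\`ag and of finite variation, and $\sigma,\eta$ are progressive and pathwise square integrable. Localization, It\^o's isometry and continuity of translations give
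\begin{equation}\label{incr}
\Delta_hX=\sigma\Delta_hB+\eta\Delta_hW+o(\sqrt h).
\end{equation}

We use standard facts about a finite convex function $\Phi$ \cite[Chapter 13]{rw}. At almost every point it is twice differentiable, both in the sense of a Taylor expansion and in the sense that its subdifferential is differentiable. It is twice differentiable at $y$ with Hessian $\Theta>0$ if and only if its Legendre transform is twice differentiable at the corresponding point $D\Phi(y)$ with Hessian $\Theta^{-1}$.

\subsection{Two local lemmas}

In this subsection time runs over $[0,1]$ and $W$ has dimension $n$. Let $\F_t$ be generated by $B_{\cdot\wedge t}$ and a fixed $\G_0$-measurable variable with values in a Polish space. A \emph{field} $F_t(y)$ is a Borel function of these two variables, of $t$ and of $y\in\R^n$. Fields are extended by zero to $t>1$. Define
\[
(\T_hF)_t(y)=\E[F_{t+h}(y+\Delta_hW_t)\,|\,\F_t],\qquad \mathsf g(F)=\E\int_0^1F_t(W_t)\,\d t.
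\]
The conditional expectation is computed by integrating out the increments of $(B,W)$ after $t$. It is unchanged if $\F_t$ is replaced by $\G_t$. The operators $\T_h$ form a strongly continuous contraction semigroup on $L^2(\mathsf g)$. On $[\frac12,1]\times\Omega\times\B_R$, the measure $\mathsf g$ dominates $c(n,R)\,\d t\otimes\P\otimes\d y$ for some $c(n,R)>0$. Put $\mathsf C=[\frac12,1]\times\Omega\times\B_1$.

\medskip\noindent A \emph{potential} is a field $S=\int_0^1\T_s\psi\,\d s$, with source $0\le\psi\le1$, such that
\[
\Phi_t(y)=\tfrac12|y|^2-S_t(y)
\]
is convex for a.e.\ $(t,\omega)$. We denote the Legendre transform of $\Phi_t$ by $\Psi_t$. The heat kernel and its gradient are integrable on $(0,1)\times\R^n$, so $S$ and $DS$ are bounded and continuous in $y$.

\begin{lem}\label{pot}
Let $S$ be a potential with source $\psi$.
\begin{itemize}
\item[(a)] $DS$ and $D^2S$ belong to $L^2(\mathsf C)$. Their norms tend to zero with $\mathsf g(\psi)$, at a rate depending only on $n$.
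\item[(b)] There is an $\R^d$-valued field $\zeta$, with $\zeta,D\zeta\in L^2(\mathsf C)$, such that on $\mathsf C$, for every $R$,
\begin{gather*}
S_{t+h}(y)-S_t(y)=\zeta_t(y)\cdot\Delta_hB_t+o(\sqrt h),\\
\sup_{|v|\le R}\big|DS_{t+h}(y+\sqrt h\,v)-DS_t(y)-\sqrt h\,D^2S_t(y)v-D\zeta_t(y)\Delta_hB_t\big|=o(\sqrt h).
\end{gather*}
\end{itemize}
\end{lem}

\begin{proof}
Take $\chi\in C_c^\infty$ equal to one on $\B_2$. By the product rule for the heat operator, $\bar S=\chi S$ equals $\int_0^1\T_s\bar\psi\,\d s$, where
\[
\bar\psi=\chi\psi-D\chi\cdot DS-\tfrac12S\tr D^2\chi .
\]
This field is bounded and has compact support in $y$. By martingale representation, the Fourier transforms $\hat S,\hat\psi$ of $\bar S,\bar\psi$ satisfy
\[
\d\hat S_t(\theta)=\big(\tfrac12|\theta|^2\hat S_t(\theta)-\hat\psi_t(\theta)\big)\d t+\hat\zeta_t(\theta)\cdot\d B_t,\qquad\hat S_1=0 .
\]
It\^o's formula for $(1+|\theta|^2)|\hat S|^2$ and Plancherel's identity give
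\begin{equation}\label{energy}
\E\int_{1/2}^1\big(\|\bar S_t\|_{H^2}^2+\|\zeta_t\|_{H^1}^2\big)\d t\le c\,\E\int_{1/2}^1\|\bar\psi_t\|_{L^2}^2\d t .
\end{equation}
If $\mathsf g(\psi)\to0$, then $\psi\to0$ in $L^1([\frac12,1]\times\Omega\times\B_R)$ for every $R$. The same holds for $S$ and $DS$, because $\psi\le1$ and their kernels are integrable. The right side of \eqref{energy} thus tends to zero, which proves (a).

With $\mathsf P_s$ the heat semigroup,
\[
\Delta_h\bar S_t=(I-\mathsf P_h)\bar S_{t+h}-\int_0^h\mathsf P_s\bar\psi_{t+s}\d s+\int_t^{t+h}\mathsf P_{s-t}\zeta_s\cdot\d B_s .
\]
The multiplier $h^{-1/2}|\theta|^{-1}(1-e^{-h|\theta|^2/2})$ is uniformly bounded and tends to zero pointwise. Hence the first two terms are $o(\sqrt h)$ in $L^2(\d t\otimes\P;H^1)$. By It\^o's isometry and continuity of translations, the third is $\zeta_t\cdot\Delta_hB_t+o(\sqrt h)$ in the same space. This gives the first expansion, and the second at $v=0$.

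Continuity of translations also shows that, for each fixed $v$,
\[
h^{-1/2}\big(D\Phi_{t+h}(y+\sqrt h\,v)-D\Phi_{t+h}(y)\big)\to D^2\Phi_t(y)v\quad\text{in }L^2(\mathsf C).
\]
Every sequence $h\to0$ has a subsequence along which this holds a.e.\ for all rational $v$. The left side is a monotone map of $v$ and the limit is continuous, so the convergence is then locally uniform in $v$. This proves (b).
\end{proof}

The next lemma is the main step. When $X$ is close to a Brownian motion, it represents part of the graph traced by $(X,N)$ as the graph of a difference of convex functions. The function $\varrho$ will be the distance to the former graph.

\begin{lem}\label{local}
There is $\delta=\delta(n)>0$ with the following property. Let $X$ and $N$ be adapted processes in $\R^n$ and $\R$ such that
\[
(X-W,N)=(X_0,N_0)+L+A,
\]
with $L$ a square integrable martingale and $A$ c\`adl\`ag of finite variation. Put $C_t=\tr\langle L\rangle_t+\Var(A;(0,t])$. Let $\varrho_t(x,\nu)\ge0$ be $\F_t$-measurable, with at most one zero $\nu\in\R$ for each $(t,\omega,x)$, and suppose that for $t\le s$,
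\begin{equation}\label{lip}
|\varrho_s(x',\nu')-\varrho_t(x,\nu)|\le s-t+\sup_{[t,s]}|B-B_t|+|x-x'|+|\nu-\nu'|.
\end{equation}
Assume finally that
\begin{equation}\label{small}
\E\Big(|X_0|+|N_1|+C_1+\int_0^1\one_{\{\varrho_t(X_t,N_t)>0\}}\d t\Big)\le\delta .
\end{equation}
Then there are potentials $S^+,S^-$ for which the following set $\mathsf A$ has positive $\d t\otimes\P\otimes\d x$ measure. It consists of the $(t,\omega,x)$, $t\in[\frac12,1]$, such that $\Phi_t^\pm$ are convex, $\Psi^\pm_t$ are twice differentiable at $x$, and
\[
|D\Psi^\pm_t(x)|<1,\qquad D^2\Psi^\pm_t(x)>0,\qquad\varrho_t\big(x,\tfrac12(\Psi^+_t(x)-\Psi^-_t(x))\big)=0 .
\]
\end{lem}

\begin{proof}
\emph{Step 1: two supersolutions of the heat equation.} Let $I_s$ be the indicator in \eqref{small}, and set
\[
V_t=\E\Big[2|N_1|+3(C_1-C_t)+\int_t^1I_s\d s\,\Big|\,\G_t\Big].
\]
Then $V_t\ge2|N_t|$. Let $\kappa(x)=\frac12|x|^2$ for $|x|\le1$ and $\kappa(x)=|x|-\frac12$ otherwise. Both $\kappa$ and $D\kappa$ are $1$-Lipschitz. Since $\Delta_hX-\Delta_hW$ is a component of $\Delta_hL+\Delta_hA$, for $t+h\le1$ and $y\in\R^n$ we obtain
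\begin{multline}\label{super}
\E\big[V_{t+h}\pm N_{t+h}+\kappa(X_{t+h}-y-\Delta_hW_t)\,\big|\,\G_t\big]\\
\le V_t\pm N_t+\kappa(X_t-y)-\E\Big[\Delta_hC_t+\int_t^{t+h}I_s\d s\,\Big|\,\G_t\Big].
\end{multline}
The last conditional expectation is at least $h(1-c\sqrt h/\varrho_t(X_t,N_t))^+$, with $c=c(n,d)$ and the value zero when $\varrho=0$. This is clear where $\E[\Delta_hC_t|\G_t]\ge h$. Elsewhere, \eqref{lip} bounds the conditional mean of $|\varrho_s(X_s,N_s)-\varrho_t(X_t,N_t)|$ by $c\sqrt h$ for $s\in[t,t+h]$, and Markov's inequality applies.

Choose the conditional laws of $(X_t,V_t,N_t)$ given $\F_t$ progressively in $t$, and let $\Sigma_t$ be their supports. Define the fields
\begin{equation}\label{M}
M^\pm_t(y)=\min_{(x,v,\nu)\in\Sigma_t}\{v\pm\nu+\kappa(x-y)\}.
\end{equation}
The minimum is attained because $v\ge2|\nu|$ on $\Sigma_t$. The fields are nonnegative and $1$-Lipschitz in $y$, and $\frac12|y|^2-M^\pm_t(y)$ is convex. We drop the superscript until Step 3.

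Almost surely $(X_{t+h},V_{t+h},N_{t+h})\in\Sigma_{t+h}$. The left side of \eqref{super} is therefore at least $(\T_hM)_t(y)$, which is $\F_t$-measurable. A closed condition that holds almost surely holds throughout the conditional support. Consequently, almost surely, for all $y$ and all $(x,v,\nu)\in\Sigma_t$,
\begin{equation}\label{gap}
(\T_hM)_t(y)\le v\pm\nu+\kappa(x-y)-h\big(1-c\sqrt h/\varrho_t(x,\nu)\big)^+ .
\end{equation}
In particular $\T_hM\le M$; this is trivial when $t+h>1$. Telescoping gives
\begin{equation}\label{mass}
\mathsf g\Big(\frac{M-\T_hM}{h}\Big)=\frac1h\int_0^h\E M_t(W_t)\,\d t\le\E M_0(0)\le6\delta .
\end{equation}
From now on $h$ runs through the powers $2^{-j}$. Call $(t,\omega,y)$ \emph{good} if $\liminf_h(M-\T_hM)/h<1$ there. By Fatou's lemma, the other points have $\mathsf g$-measure at most $6\delta$. By \eqref{gap}, for a.e.\ $(t,\omega)$ and every good $y$, all minimizers in \eqref{M} satisfy $\varrho_t(x,\nu)=0$.

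\medskip\noindent\emph{Step 2: replacing $M$ by a potential.} Define $S^h$, backwards from $S^h=0$ for $t>1$, by
\[
S^h=\min(M,\;h+\T_hS^h).
\]
Then $0\le S^h\le\min(M,2)$, and $S^h$ inherits the Lipschitz and convexity properties of $M$. Since $\T_hS^h\le\T_hM\le M$, the field $\psi^h=(S^h-\T_hS^h)/h$ takes values in $[0,1]$. It equals one on $\{S^h<M\}$. As in \eqref{mass}, $\mathsf g(\psi^h)\le6\delta$.

We have $S^{h/2}\le\min(M,h+\T_hS^{h/2})$, so backward induction gives $S^{h/2}\le S^h$. Let $S$ be the decreasing limit. The sets $\{S^h<M\}$ increase to $\{S<M\}$, whence
\begin{equation}\label{contact}
\mathsf g(\one_{\{S<M\}})\le6\delta .
\end{equation}
Let $\psi$ be a weak limit point of $\psi^h$ in $L^2(\mathsf g)$. Passing to the limit in
\[
\int_0^1\T_s\psi^h\,\d s=\frac1h\int_0^h\T_sS^h\,\d s
\]
gives $S=\int_0^1\T_s\psi\,\d s$. By continuity in $y$, this holds for all $y$, for a.e.\ $(t,\omega)$. Thus $S$ is a potential and $\mathsf g(\psi)\le6\delta$.

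\medskip\noindent\emph{Step 3: matching the contact points.} Fix $\varepsilon\in(0,1)$. Let $Y^\pm_t$ be the set of $y\in\B_1$ that are good for $M^\pm$, at which $\Phi_t^\pm$ is twice differentiable, and at which
\[
S_t^\pm=M_t^\pm,\qquad|DS_t^\pm|\le\varepsilon,\qquad|D^2S_t^\pm|\le\varepsilon .
\]
By Step 1, \eqref{contact} and Lemma \ref{pot}(a), if $\delta$ is small then both $|\B_1\setminus Y^\pm_t|\le\varepsilon$ on a set of $(t,\omega)$ of positive measure with $t\ge\frac12$. The map $D\Phi^\pm_t$ sends $Y_t^\pm$ into $\B_{1+\varepsilon}$. It is injective on $Y_t^\pm$, because $\Phi_t^\pm$ is convex with positive definite Hessian at these points. By the area formula its image has measure at least $(1-\varepsilon)^n(|\B_1|-\varepsilon)$. For a suitable $\varepsilon=\varepsilon(n)$, the two images therefore meet in a set of positive measure.

Let $x=D\Phi^+_t(y^+)=D\Phi^-_t(y^-)$ with $y^\pm\in Y_t^\pm$, and let $(x^\pm,v^\pm,\nu^\pm)$ be a minimizer for $M^\pm_t(y^\pm)$. The function $v^\pm\pm\nu^\pm+\kappa(x^\pm-\cdot)$ touches $S_t^\pm$ from above at $y^\pm$. Hence $D\kappa(y^\pm-x^\pm)=DS_t^\pm(y^\pm)$. This vector has norm less than one, so $y^\pm-x^\pm$ lies in the region where $\kappa$ is quadratic. It follows that $x^\pm=x$ and
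\[
\Psi_t^\pm(x)=x\cdot y^\pm-\Phi_t^\pm(y^\pm)=v^\pm\pm\nu^\pm+\tfrac12|x|^2 .
\]
Both $\nu^\pm$ are zeros of $\varrho_t(x,\cdot)$, so they coincide. Comparing each minimizer with the other gives $v^+=v^-$. Thus $\Psi_t^+(x)-\Psi_t^-(x)=2\nu^+$, and $(t,\omega,x)\in\mathsf A$.
\end{proof}

\subsection{Differentiability and stability}

We return to the general process \eqref{X}, with $Z_t=(t,B_{\cdot\wedge t},X_t)$. A function $F$ is \emph{approximately twice differentiable} at $x$, with gradient $p$ and symmetric Hessian $P$, if
\[
F(x+v)=F(x)+p\cdot v+\tfrac12v\cdot Pv+o(|v|^2)
\]
as $v\to0$ within a set of Lebesgue density one at $0$.

\begin{theo}\label{alex}
Let $X$ be given by \eqref{X}, let $N$ be a real semimartingale, and let $\phi:\Z\to\R$ be Borel. Let $E$ be a progressive set on which
\[
\eta_t\eta_t^\top>0\qquad\text{and}\qquad N_t=\phi(Z_t).
\]
There are progressive processes $p,\zeta,P,H$, with values in $\R^n$, $\R^d$, $\R^{n\times n}$, $\R^{n\times d}$, such that:
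\begin{itemize}
\item[(i)] A.e.\ on $E$, the function $\phi(t,B_{\cdot\wedge t},\cdot)$ is approximately twice differentiable at $X_t$, with gradient $p_t$ and Hessian $P_t$.
\item[(ii)] The expansions \eqref{intro} hold on $E$. They determine $p,\zeta,P,H$ a.e.\ on $E$.
\item[(iii)] $\d[N,W]_t/\d t=\eta_t^\top p_t$ a.e.\ on $E$.
\end{itemize}
\end{theo}

\begin{proof}
Define measures on $\Z$ by
\[
\mathsf m(F)=\E\int_0^T\one_EF(Z_t)\d t,\qquad\mathsf L(F)=\E\int_0^T\!\!\int_{\R^n}F(t,B_{\cdot\wedge t},x)\,\d x\,\d t .
\]

\noindent\emph{Step 1: localization.} Let $K\subset\Z$ be compact, with $\mathsf m(K)>0$ and $\phi|_K$ continuous. In this step only, replace $E$ by a subset of $E\cap\{Z\in K\}$ of positive measure on which $\eta\eta^\top\ge\varepsilon_0I$ for some $\varepsilon_0>0$. Every semimartingale starting at zero is prelocally in $\mathcal H^2$ \cite[Theorem IV.13]{protter}. We may thus truncate $N_0$, stop just before a stopping time, and discard the affected part of $E$. After this, $\Var(A)$ is integrable and $\sigma,\eta\in L^2(\d t\otimes\P)$. Also, $N$ is the sum of an integrable initial value, a square integrable martingale and a process of integrable variation.

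Choose $t_0<T$ such that the section $E_{t_0}$ has positive probability, $t_0$ is a Lebesgue point of $t\mapsto(\sigma_t,\eta_t,\one_{E_t})$ in the $L^2$ sense, and $\E\Var(A;(0,t])$ has a finite derivative at $t_0$. Then
\[
e_r=\frac{\Var(A;(t_0,t_0+r^2])}r+\frac1{r^2}\int_{t_0}^{t_0+r^2}\big(|\sigma_t-\sigma_{t_0}|^2+|\eta_t-\eta_{t_0}|^2+\one_{E^c}\big)\d t
\]
satisfies $\E[e_r|E_{t_0}]\to0$ as $r\to0$. Given $\delta'>0$, fix $r$ with $\E[e_r|E_{t_0}]\le\delta'$. Partition $E_{t_0}$ into countably many events of $\G_{t_0}$, on each of which $(X_{t_0}/r,\sigma_{t_0},\eta_{t_0})$ is within $\delta'$ of one of its values $(x_*/r,\sigma_*,\eta_*)$. One such event $\Gamma$ has $\P(\Gamma)>0$ and $\E[e_r|\Gamma]\le\delta'$.

Work under $\P(\cdot|\Gamma)$, with $\F_0$ generated by $B_{\cdot\wedge t_0}$. Put $\Lambda=(\eta_*\eta_*^\top)^{1/2}$ and change variables by
\begin{equation}\label{change}
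t=t_0+r^2\hat t,\qquad x=x_*+\sigma_*(B_t-B_{t_0})+r\Lambda\hat x,\qquad\hat N=\varepsilon N.
\end{equation}
The new Brownian motions are $r^{-1}(B_t-B_{t_0})$ and $r^{-1}\Lambda^{-1}\eta_*(W_t-W_{t_0})$. Let $\varrho_{\hat t}(\hat x,\nu)$ be a positive multiple of the distance from $((t,B_{\cdot\wedge t},x),\nu/\varepsilon)$ to the compact graph of $\phi|_K$. If $\delta'$ and then $\varepsilon$ are small enough, \eqref{small} holds. If the multiple is small enough, \eqref{lip} holds as well.

Lemma \ref{local} now gives potentials $S^\pm$. Set their sources to zero where $\P(\Gamma|\F_0)=0$, so that they are also potentials under $\P$. In the original variables the lemma gives a Borel set $\mathsf A\subset K$ with $\mathsf L(\mathsf A)>0$, on which
\begin{equation}\label{rep}
\phi=(\Psi^+-\Psi^-)/(2\varepsilon).
\end{equation}

\medskip\noindent\emph{Step 2: exhaustion.} By inner regularity and Lusin's theorem, every Borel set of positive $\mathsf m$-measure contains a set $K$ as above. Step 1 therefore implies $\mathsf m\ll\mathsf L$. Choosing $K\subset\{\d\mathsf m/\d\mathsf L>0\}$, we obtain $\mathsf m(\mathsf A)>0$. Return to the original $E$, $X$, $N$ and $\P$, and put $E'=E\cap\{Z\in\mathsf A\}$.

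The argument applies to every progressive subset of $E$ of positive measure. Thus $E$ is, up to a null set, a countable disjoint union of sets like $E'$. Since $\one_{E'}(t+h)\to\one_{E'}(t)$ in measure, it suffices to prove (i) and \eqref{intro} on $E'$. In doing so we may assume that both $t$ and $t+h$ are in $E'$. The assertions are invariant under \eqref{change}, so we use the new variables and omit the hats.

\medskip\noindent\emph{Step 3: the expansions.} At $\mathsf L$-almost every point of $\mathsf A$, the spatial section of $\mathsf A$ has density one. Since $\mathsf m\ll\mathsf L$, \eqref{rep} proves (i), with
\[
p_t=\tfrac12D(\Psi_t^+-\Psi_t^-)(X_t),\qquad P_t=\tfrac12D^2(\Psi_t^+-\Psi_t^-)(X_t).
\]
Fix one of the two signs. On $E'$, put $y_t=D\Psi_t(X_t)$ and $\Theta_t=D^2\Phi_t(y_t)$. Then $X_t=D\Phi_t(y_t)$ and $\Theta_t^{-1}=D^2\Psi_t(X_t)$.

A map sends null subsets of its set of differentiability to null sets. Hence the image of $\one_{E'}\d t\otimes\P$ under $(t,B_{\cdot\wedge t},y_t)$ is absolutely continuous with respect to $\mathsf L$. The increments of $B$ after $t$ are independent of $\G_t$. We may therefore substitute $y=y_t$ in Lemma \ref{pot}(b), and the errors remain $o(\sqrt h)$ on $E'$. Writing $\zeta^S$ for the field in that lemma, we find that the monotone maps
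\[
F_h(v)=h^{-1/2}\big(D\Phi_{t+h}(y_t+\sqrt h\,v)-X_{t+h}\big)
\]
satisfy, locally uniformly in $v$ and in measure,
\[
F_h(v)-\Theta_t(v-v_h)\to0,\qquad v_h=h^{-1/2}\Theta_t^{-1}\big(\Delta_hX_t+D\zeta^S_t(y_t)\Delta_hB_t\big)=O(1).
\]
For each $\beta>0$ we thus have $F_h(v)\cdot(v-v_h)>0$ on the sphere $|v-v_h|=\beta$, except on a set whose measure tends to zero. By monotonicity, $F_h$ then has no zero outside this sphere. But $\Delta_hy_t/\sqrt h$ is a zero. Hence
\begin{equation}\label{dy}
\Delta_hy_t=\Theta_t^{-1}\big(\Delta_hX_t+D\zeta^S_t(y_t)\Delta_hB_t\big)+o(\sqrt h).
\end{equation}
Subtracting the formulas for the two signs gives the second line of \eqref{intro}.

Next, convexity and \eqref{dy} give
\[
0\le\Psi_{t+h}(X_{t+h})-X_{t+h}\cdot y_t+\Phi_{t+h}(y_t)\le\big(X_{t+h}-D\Phi_{t+h}(y_t)\big)\cdot\Delta_hy_t=O(h).
\]
Since $\Psi_t(X_t)=X_t\cdot y_t-\Phi_t(y_t)$, Lemma \ref{pot}(b) yields
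\[
\Psi_{t+h}(X_{t+h})-\Psi_t(X_t)=y_t\cdot\Delta_hX_t+\zeta^S_t(y_t)\cdot\Delta_hB_t+o(\sqrt h).
\]
Subtracting again gives the first line of \eqref{intro}.

\medskip\noindent\emph{Step 4: uniqueness and the bracket.} Let $\mathbf D_h$ be the square matrix with columns $\Delta_{jh}(X,B)$, $1\le j\le n+d$. By \eqref{incr} and $\eta\eta^\top>0$, on $E$ the matrix $\mathbf D_h/\sqrt h$ differs by $o(1)$ from a nondegenerate conditionally Gaussian matrix whose conditional law does not depend on $h$. So $\mathbf D_h$ is invertible outside a set whose measure tends to zero, and $\mathbf D_h^{-1}=O(h^{-1/2})$. Set the inverse to zero where it does not exist. Then \eqref{intro} implies, in measure on $E$,
\begin{equation}\label{quot}
(p^\top,\zeta^\top)=\lim_{h\to0}[\Delta_{jh}N]_j\,\mathbf D_h^{-1},\qquad(P,H)=\lim_{h\to0}[\Delta_{jh}(p\one_E)]_j\,\mathbf D_h^{-1}.
\end{equation}
This proves uniqueness.

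For (iii), localize as in Step 1 and let $L$ be the square integrable martingale part of $N$. Then $\Delta_hN=\Delta_hL+o(\sqrt h)$. The family $\Delta_hL/\sqrt h$ is bounded in $L^2(\d t\otimes\P)$, so $\Delta_hL\,\Delta_hW/h$ is uniformly integrable. Integrate this product against a bounded progressive process supported on a subset of $E$ where $p,\zeta,\sigma,\eta$ are bounded. By the definition of the bracket, the limit is the corresponding integral of $\d[N,W]/\d t$. By \eqref{intro} and \eqref{incr}, it is also that of $\eta^\top p$.
\end{proof}

For $d=0$ the theorem applies to any Borel function $\phi(t,x)$ for which $\phi(t,X_t)$ is a semimartingale. The derivatives are also stable under limits, which is what the maximum principle requires.

\medskip\noindent Let $\mathcal X$ be the Banach space of pairs $(\vartheta,C)$, where $\vartheta\in L^1(\G_T)$ and $C$ is adapted and c\`adl\`ag with $C_0=0$, for which the norm $\E(|\vartheta|+\Var C)$ is finite. Each pair defines a semimartingale $N_t=\E[\vartheta|\G_t]+C_t$.

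\begin{cor}\label{stab}
Fix $X$ as in \eqref{X} and a progressive set $E\subset\{\eta\eta^\top>0\}$. The pairs for which $N_t$ is a.e.\ on $E$ a Borel function of $Z_t$ form a closed subspace of $\mathcal X$. On this subspace, the map to $(p,P,H)$ is linear and continuous for convergence in measure on $E$.
\end{cor}

\begin{proof}
Convergence in $\mathcal X$ implies convergence of $N$ in $L^1(\d t\otimes\P)$. An a.e.\ convergent subsequence shows that the subspace is closed. By the Banach--Steinhaus theorem \cite[Theorem 2.8]{rudin}, a pointwise limit of a sequence of continuous linear maps from a Banach space into a topological vector space is continuous. Apply this, with values in $L^0(E)$, to the first formula in \eqref{quot}. It shows that $p$ depends continuously on the pair. Then apply it to the second formula.
\end{proof}

\begin{remark}
The theorem makes no assertion about the drift of $N$. For example, a sticky Brownian motion agrees with $\phi=0$ on a set of times of positive measure, and has positive drift on that set. The maximum principle therefore does not follow simply by inserting $p,P,H$ into It\^o's formula.
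\end{remark}

\section{A relaxed maximum principle}\label{secmp}

\subsection{Preliminary results}

Choose a dense sequence $(s_j)$ in $(0,T]$ with $s_1=T$. The continuous injection
\[
(t,w,x)\mapsto(t,x,w(s_1),w(s_2),\dots)
\]
identifies $\Z$, as a measurable space, with a Borel subset of $\R^{\mathbb N}$. Let $\mathcal D$ be the space of $C_b^\infty$ functions of finitely many coordinates. With $w_j$ the coordinate $w(s_j)$, put $\partial_B=\sum_j\one_{\{t<s_j\}}\nabla_{w_j}$ and
\[
\mathcal L\phi(z,u)=\partial_t\phi+\tfrac12\partial_B\cdot\partial_B\phi+b\cdot D\phi+\tfrac12a:D^2\phi+\sigma:D\partial_B\phi .
\]
Let $\mathsf Y$ be the disjoint union of $\Z\times U$, of $l$ copies of $\Z$, and of $\Z\cap\{t=T\}$. A measure on $\mathsf Y$ is written $\lambda=(\lambda^0,(\lambda^i)_{1\le i\le l},\lambda^T)$. Define functions on $\mathsf Y$ by
\[
\mathsf c=(f,(k^i),g),\qquad\mathbf A\phi=(\mathcal L\phi,(G^i\cdot D\phi),-\phi).
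\]
Call a finite nonnegative measure $\lambda$ \emph{admissible} if it integrates
\[
(|b|+|a|+|f|,\ (|G^i|+k^i),\ |g|).
\]
Call it a \emph{flow} if in addition
\begin{equation}\label{flow}
\int\mathbf A\phi\,\d\lambda=-\phi(z_0)\qquad\text{for all }\phi\in\mathcal D .
\end{equation}
Every relaxed control defines a flow with $\int\mathsf c\,\d\lambda=J$. Indeed, let $\lambda^T$ be the law of $Z_T$, put $X_{0-}=x_0$, and set
\begin{align*}
\lambda^0(F)&=\E\int_0^TF(Z_t,\mu_t)\d t,\\
\lambda^i(F)&=\E\int_{[0,T]}\int_0^1F\big(t,B_{\cdot\wedge t},X_{t-}+\theta(X_t-X_{t-})\big)\,\d\theta\,\d\xi^i_t .
\end{align*}
Then \eqref{flow} is It\^o's formula.

\medskip\noindent For the converse we use the following result \cite[Theorem 2.5]{trevisan}. Suppose a narrowly continuous curve of probability measures on a Euclidean space solves a Fokker--Planck equation on a bounded time interval. Suppose the drift and the nonnegative covariance are Borel, and integrable along the curve in space and time. Then the curve gives the marginals of a continuous solution of the associated martingale problem. The next lemma is of the type proved by Kurtz and Stockbridge \cite{ks}, and we use their change of clock.

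\begin{lem}\label{superpos}
Under \textup{(A.1)} and \textup{(A.2)}, for every flow $\lambda$ there is a relaxed control with $J\le\int\mathsf c\,\d\lambda$.
\end{lem}

\begin{proof}
Taking $\phi=1$ and $\phi=t$ on $\Z$ shows that $\lambda^T$ has mass one and $\lambda^0$ has mass $T$. Disintegrate $\lambda^0=m(\d z)\mu_z(\d u)$. Put $\rho=m+\sum_{i=1}^l\lambda^i$, and let $\alpha_0,\alpha_i\in[0,1]$ be the densities of $m,\lambda^i$ with respect to $\rho$. On $\R^{\mathbb N}$ define
\[
\mathcal A\phi(z)=\alpha_0\mathcal L\phi(z,\mu_z)+\sum_{i=1}^l\alpha_iG^i\cdot D\phi\quad\text{if }t\in[0,T],
\]
with zero coefficients on the $\rho$-null set where they are undefined. For $t\notin[0,T]$, put $\mathcal A=\partial_t$. Each drift and covariance coefficient of $\mathcal A$ is in $L^1(\rho)$, and the covariance is nonnegative.

For $R>0$ and $0\le s\le R$, let
\[
\rho_s=\one_{[s-R,0)}(t)\,\d t\otimes\delta_{z_0}+\rho+\one_{(T,T+s]}(t)\,\d t\otimes\lambda^T .
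\]
In these products, the second factor specifies the coordinates other than $t$. The measures $\rho_s$ have the constant mass $R+|\rho|$. By \eqref{flow},
\[
\frac{\d}{\d s}\int\phi\,\d\rho_s=\int\mathcal A\phi\,\d\rho_s .
\]
For $j\ge2$, take $R=j^2$, normalize $\rho_s$, and project it on the first $j$ coordinates. The projection solves a Fokker--Planck equation. For $t\in[0,T]$, its coefficients are the conditional expectations under $\rho$ of those of $\mathcal A$, given these coordinates. Apply the cited theorem, and condition the resulting process on having its initial $t$-coordinate in $(j-R,0)$. It moves deterministically until it reaches $z_0$. Restarting it there gives a solution $Y^j$ of the projected martingale problem on $[0,j]$, starting at the projection of $z_0$. For $F\ge0$ depending on the first $j$ coordinates,
\begin{equation}\label{occ}
\E\int_0^jF(Y^j_s)\,\d s\le\frac{R}{R-j}\int F\,\d\bar\rho,\qquad\bar\rho=\rho+\one_{\{t>T\}}\d t\otimes\lambda^T .
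\end{equation}

Each projected coefficient converges in $L^1(\rho)$, by martingale convergence. By \eqref{occ}, its values along $Y^j$ are uniformly integrable on bounded time intervals. The drifts and brackets, and hence the coordinates, of $Y^j$ are therefore tight as continuous processes. Extend $Y^j$ by zero coordinates, keep it constant after time $j$, and let $Y$ be a limit in law in $C([0,\infty);\R^{\mathbb N})$. Its expected occupation measure is at most $\bar\rho$.

The $t$-coordinates are nondecreasing with speed at most one. On any bounded range of $t$, approximate each coefficient in $L^1(\bar\rho)$ by bounded continuous functions of finitely many coordinates. The occupation bounds control the errors along both $Y^j$ and $Y$. Thus we may pass to the limit, and $Y$ solves the martingale problem for $\mathcal A$.

Let $\mathsf t_s$ be the $t$-coordinate of $Y_s$. It eventually exceeds $T$, since $\bar\rho(t\le T)<\infty$. For $t\le T$, set
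\[
\tau_t=\inf\{s:\mathsf t_s>t\},\qquad Z_t=Y_{\tau_t},\qquad\mu_t=\mu_{Z_t},\qquad\xi^i_t=\int_0^{\tau_t}\alpha_i(Y_s)\d s,
\]
and use the time-changed filtration. As $\d\mathsf t_s=\alpha_0(Y_s)\d s$ before $\tau_T$, the occupation measure of $Z$ is at most $m$. Both have mass $T$, so they are equal. After $\tau_T$ the coordinates other than $t$ are constant. The law of $Z_T$ is therefore at most $\lambda^T$, and so equals it.

All brackets of $Y$ are absolutely continuous with respect to $\d\mathsf t$. Its martingale parts thus remain continuous local martingales after the time change. By L\'evy's theorem the coordinate $w_1$ becomes a Brownian motion $B$, and comparison of brackets shows that $w_j$ becomes $B_{\cdot\wedge s_j}$. Hence $Z_t=(t,B_{\cdot\wedge t},X_t)$. Since $G^i$ depends only on $(t,w)$,
\[
X_t=x_0+\int_0^tb(Z_s,\mu_s)\d s+\int_0^t\sigma(Z_s,\mu_s)\d B_s+L_t+\sum_i\int_{[0,t]}G^i_s\d\xi^i_s,
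\]
where $L$ is a continuous local martingale, orthogonal to $B$, with $\d\langle L\rangle_t=Q(Z_t,\mu_t)\d t$. On an extension, $L=\int Q^{1/2}\d W$ for a Brownian motion $(B,W)$. Finally, $\E\int F\,\d\xi^i\le\int F\,\d\lambda^i$ for every $F(t,w)\ge0$. This gives the remaining integrability in Definition \ref{def}(iv) and, because $k^i\ge0$, the bound on $J$.
\end{proof}

\subsection{Variational inequalities and adjoint processes}

From now on, fix an optimal relaxed control with flow $\lambda$. Define
\begin{align}
N_t&=\E\Big[g(Z_T)+\int_t^Tf(Z_s,\mu_s)\d s+\int_{(t,T]}k_s\cdot\d\xi_s\,\Big|\,\G_t\Big],\label{N}\\
E&=\{(t,\omega):\det Q(Z_t,\mu_t)>0\}.\label{E}
\end{align}
We perturb the flow rather than the trajectory, so no derivative of the data is needed.

\begin{lem}\label{dual}
For every admissible measure $\lambda'$ there are $\phi_j\in\mathcal D$ such that $r_j=\mathsf c+\mathbf A\phi_j$ satisfies
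\begin{equation}\label{res}
\int|r_j|\,\d\lambda+\int r_j^-\,\d\lambda'\to0 .
\end{equation}
\end{lem}

\begin{proof}
The set of $(\theta,\theta')\in L^\infty(\lambda)\times L^\infty(\lambda')$ with $|\theta|\le1$ and $0\le\theta'\le1$ is convex and weak$^*$ compact. Put
\[
\ell(\theta,\theta';\phi)=\int(\mathsf c+\mathbf A\phi)\,\d(\theta\lambda+\theta'\lambda').
\]
This is affine in $\phi$, and linear and weak$^*$ continuous in $(\theta,\theta')$. Its supremum over $\phi$ is infinite unless $(1+\theta)\lambda+\theta'\lambda'$ is a flow. In that case it equals $\int\mathsf c\,\d(\theta\lambda+\theta'\lambda')$, which is nonnegative by optimality and Lemma \ref{superpos}. The minimax theorem \cite{fan} now gives
\[
0\le\sup_\phi\min_{\theta,\theta'}\ell=-\inf_\phi\Big(\int|\mathsf c+\mathbf A\phi|\,\d\lambda+\int(\mathsf c+\mathbf A\phi)^-\d\lambda'\Big).\qedhere
\]
\end{proof}

\begin{lem}\label{adj}
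There is a Borel $\phi$ such that $N_t=\phi(Z_t)$ a.e. Let $p,P,H$ be the processes given by Theorem \ref{alex} on $E$. For every sequence $\phi_j\in\mathcal D$ with $\int|r_j|\,\d\lambda\to0$,
\begin{equation}\label{conv}
(D\phi_j,D^2\phi_j,D\partial_B\phi_j)(Z)\to(p,P,H)\quad\text{in measure on }E .
\end{equation}
\end{lem}

\begin{proof}
Such a sequence exists by Lemma \ref{dual}. It\^o's formula gives
\[
N_t-\phi_j(Z_t)=\E\big[(g-\phi_j)(Z_T)+C^j_T\,\big|\,\G_t\big]-C^j_t .
\]
Here $C^j_t$ is the sum of $\int_0^t(f+\mathcal L\phi_j)(Z_s,\mu_s)\d s$ and the integrals over $(0,t]$ of $k^i+G^i\cdot D\phi_j$ against $\d\xi^i$. The latter integrands are averaged along jump segments as in the definition of $\lambda^i$. The corresponding pair has norm at most $2\int|r_j|\,\d\lambda$ in $\mathcal X$. Thus $\phi_j(Z)\to N$ in the sense of $\mathcal X$. An a.e.\ convergent subsequence provides $\phi$.

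By Taylor's formula and uniqueness in Theorem \ref{alex}(ii), the processes associated with $\phi_j(Z)$ are those on the left of \eqref{conv}. Corollary \ref{stab} completes the proof.
\end{proof}

\subsection{Necessary conditions for optimality}

The Hamiltonian is
\[
\mathcal H(z,u;p,P,H)=b(z,u)\cdot p+\tfrac12a(z,u):P+\sigma(z,u):H+f(z,u).
\]
Let $\dot\xi^i$ denote the density of the absolutely continuous part of $\xi^i$.

\begin{theo}\label{mp}
Assume \textup{(A.1)} and \textup{(A.2)}. Consider an optimal relaxed control in the sense of Definition \ref{def}, and define $N$ and $E$ by \eqref{N} and \eqref{E}. There are progressive processes $p,\zeta,P,H$, unique a.e.\ on $E$, that satisfy \eqref{intro} on $E$. Almost everywhere on $E$, the matrix $P$ is symmetric, $\eta^\top p=\d[N,W]/\d t$, and
\begin{gather}
\mathcal H(Z_t,u;p_t,P_t,H_t)=\inf_{u'\in U}\mathcal H(Z_t,u';p_t,P_t,H_t)\quad\text{for $\mu_t$-a.e.\ }u,\label{max1}\\
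k^i_t+G^i_t\cdot p_t\ge0\quad\text{for all }i,\label{max2}\\
(k^i_t+G^i_t\cdot p_t)\,\dot\xi^i_t=0\quad\text{for all }i.\label{max3}
\end{gather}
\end{theo}

\begin{proof}
The assertions about $p,\zeta,P,H$ follow from Lemma \ref{adj} and Theorem \ref{alex}. By \eqref{conv}, the processes $p,P,H$ are a.e.\ on $E$ Borel functions of $Z_t$. Insert these functions in $\mathcal H$ and denote the result by $\mathcal H(z,u)$. Let $\mathsf m$ be the image of $\one_E\d t\otimes\P$ under $Z$.

Fix a Borel map $\hat u:\Z\to U$ and $R>0$. Let $\Gamma_R$ be the set of $z$ such that $(|b|+|a|+|f|)(z,\hat u(z))\le R$. Apply Lemma \ref{dual} to
\[
\lambda'=\big(\one_{\Gamma_R}\mathsf m(\d z)\delta_{\hat u(z)}(\d u),\ (\one_{\{|G^i|+k^i\le R\}}\mathsf m),\ 0\big).
\]
Pass to a subsequence along which the convergences in \eqref{res} and \eqref{conv} hold almost everywhere. Then, a.e.\ on $E\cap\{Z\in\Gamma_R\}$ and for $\mu_t$-a.e.\ $u$,
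\[
r_j(Z_t,u)\to0,\qquad\liminf_jr_j(Z_t,\hat u(Z_t))\ge0 .
\]
In the difference of these quantities, the term $\partial_t\phi_j+\frac12\partial_B\cdot\partial_B\phi_j$ cancels. All the remaining terms converge by \eqref{conv}. Hence
\[
\mathcal H(Z_t,u)\le\mathcal H(Z_t,\hat u(Z_t)).
\]
Let $R\to\infty$. The inequality is trivial where $f(Z_t,\hat u(Z_t))=\infty$, so it holds a.e.\ on $E$. The function $\mathcal H$ does not depend on $\hat u$, since $p,P,H$ are determined by $N$. Measurable selection \cite[Proposition 7.50]{bs} gives Borel maps $\hat u_q$ such that $\mathcal H(z,\hat u_q(z))\to\inf_u\mathcal H(z,u)$ for $\mathsf m$-a.e.\ $z$. Applying the inequality to each of them proves \eqref{max1}.

The components $\lambda'^i$ give $(k^i+G^i\cdot D\phi_j)^-\to0$ a.e.\ on $E\cap\{|G^i|+k^i\le R\}$, and \eqref{max2} follows. Finally, $\lambda^i$ dominates the image of $\dot\xi^i_t\,\d t\otimes\P$ under $Z$. Thus \eqref{res} gives
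\[
\E\int_0^T|k^i_t+G^i_t\cdot D\phi_j(Z_t)|\,\dot\xi^i_t\,\d t\to0,
\]
and \eqref{max3} follows from Fatou's lemma.
\end{proof}

\begin{remark}
Suppose the control is strict, with $\eta_t=\tilde\sigma(Z_t,u_t)$. Write $\varsigma(u)=(\sigma,\tilde\sigma)(Z_t,u)$ and $q=(H,0)+P\varsigma(u_t)$. On $E$ we have $\Delta_hp=q\,\Delta_h(B,W)+o(\sqrt h)$. Up to a term independent of $u$, the Hamiltonian takes Peng's form
\[
b\cdot p+\varsigma(u):q+f+\tfrac12\tr\big[(\varsigma(u)-\varsigma(u_t))^\top P(\varsigma(u)-\varsigma(u_t))\big].
\]
If $U$ is convex and $b,\varsigma,f$ are affine in $u$, replace $u$ by $u_t+\theta(u-u_t)$ and let $\theta\downarrow0$. The quadratic term disappears, so $u_t$ minimizes $b\cdot p+\varsigma:q+f$ a.e.\ on $E$. This is the first order form used in \cite{andersson}.
\end{remark}

\begin{remark}
If the dynamic programming principle holds with a Borel value function $V$, then $N_t=V(Z_t)$. Theorem \ref{alex}(i) then identifies $p$ and $P$, a.e.\ on $E$, with the approximate gradient and Hessian of $V$.
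\end{remark}

\begin{remark}\label{fail}
The restriction to $E$ cannot be removed. Take $\d X=u\,\d t$, $x_0=0$, $U=[0,1]$ and $g=0$. Let $f=-\sqrt u$ at $x=0$ and $f=\infty$ elsewhere. The only relaxed control is $\delta_0$. For no finite $p$ does $u=0$ minimize $pu-\sqrt u$.
\end{remark}

\section{A financial application}\label{example}

Consider a money market with short rate $r$ and $m$ liquid risky assets, with excess returns $\beta$ and volatilities $\Sigma$ and $\tilde\Sigma$. These coefficients are Borel functions of $(t,B_{\cdot\wedge t})$. For instance, $r$ may come from a Heath--Jarrow--Morton model driven by $B$, and some of the assets may be bonds. We assume that $C=\Sigma\Sigma^\top+\tilde\Sigma\tilde\Sigma^\top$ is invertible.

\medskip\noindent A further stock, with drift $\alpha$ and volatility $\rho\ne0$, is traded at proportional costs $K_1,K_2\in(0,1)$. Let $x$ be the liquid wealth and $y$ the value of the stock position. With amounts $\pi\in\R^m$ in the liquid risky assets and consumption $c\ge0$, the strict dynamics are
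\begin{align*}
\d x&=(rx+\pi\cdot\beta-c)\d t+\pi^\top\Sigma\,\d B+\pi^\top\tilde\Sigma\,\d W'+(1-K_1)\d\xi^1-\d\xi^2,\\
\d y&=\alpha y\,\d t+\rho y\,\d W''-\d\xi^1+(1-K_2)\d\xi^2,
\end{align*}
where $B,W',W''$ are independent. The investor maximizes
\[
\E\Big(\int_0^T\bar f(Z_t,c_t)\d t+\bar g(Z_T)\Big)
\]
over relaxed controls. The utilities $\bar f,\bar g$ are arbitrary Borel functions with values in $[-\infty,\infty)$. They may express targets, random benchmarks, floors and solvency constraints.

\subsection{Optimal portfolios with Borel utilities}

We change the signs of $N,p,P,H$, so that they refer to the remaining expected utility. Write $H^x\in\R^d$ for the row of $H$ corresponding to $x$.

\begin{cor}
Consider an optimal relaxed control for this problem. Almost everywhere on the set where $y_t\neq0$ and $\int|\tilde\Sigma_t^\top\pi|^2\d\mu_t>0$, we have
\[
(1-K_1)p^x\le p^y\le\frac{p^x}{1-K_2},\qquad p^x\ge0,\qquad P^{xx}\le0,
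\]
and $\mu_t$-almost every $c$ maximizes $\bar f(Z_t,c)-p^xc$. Where in addition $p^x>0$ and $\beta\notin\operatorname{range}\Sigma$, we have $P^{xx}<0$, and $\mu_t$-almost surely
\begin{equation}\label{merton}
\pi=-\frac1{P^{xx}}\,C^{-1}\big(p^x\beta+\Sigma H^x\big).
\end{equation}
\end{cor}

\begin{proof}
The matrix $Q$ is diagonal. Its first entry is at least $\int|\tilde\Sigma^\top\pi|^2\d\mu_t$ and its second is $\rho^2y^2$, so the set in question lies in $E$. The bounds on $p^y$ are \eqref{max2}, and they imply $p^x\ge0$. Condition \eqref{max1} separates into the stated condition on $c$ and the maximization over $\R^m$ of
\[
\pi\cdot(p^x\beta+\Sigma H^x)+\tfrac12P^{xx}\,\pi^\top C\pi .
\]
A maximum exists only if $P^{xx}\le0$. Under the additional conditions the linear term is nonzero. This forces $P^{xx}<0$, and the unique maximizer is \eqref{merton}.
\end{proof}

Formula \eqref{merton} is Merton's decomposition into a myopic demand and a hedging demand \cite{merton}. Where $p^x>0$, the ratio $p^y/p^x$ is a shadow price in the bid-ask interval. On the indicated sets, neither conclusion requires concavity or continuity of the utilities, or smoothness of a value function.

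\begin{remark}
If the liquid account holds only bonds driven by $B$ and the control is strict, then $E$ is empty and Theorem \ref{mp} gives no information. This is the case in the one-factor examples of \cite{andersson}. The corollary uses the presence of some risk in that account which does not drive the market coefficients.
\end{remark}

\end{document}
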